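# Nearly Optimal Algorithms for Maximum a Posteriori Transmission Tomography with a Black-Box Projector

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithmic factors, how quickly the log posterior of transmission tomography can be maximized when the system matrix is accessible only through forward and back projections. Only projections are counted. The prior energy may be any convex function, and the worst case is taken over all nonnegative system matrices. Momentum algorithms have error of order $n^{-2}$ after $n$ projections, and for sufficiently many pixels no deterministic algorithm does better. We give a randomized algorithm with expected error of order $(\ln p)^3n^{-3}$ for $p$ pixels. If $b$ projections run simultaneously in each of $n\ge C\ln^3p$ rounds, the error falls by a further factor of $b$. A lower bound matches this rate up to logarithms when $p\ge44bn$. The main tool is a theorem that every nonnegative matrix can be recovered, with high probability, to relative spectral error $\eta$ from $O(\eta^{-2}\ln^3p)$ products with it and its transpose.

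Key words: maximum likelihood, smoothing prior, randomized algorithm, parallel computing, convergence rate

## I. INTRODUCTION

Statistical reconstruction of an attenuation map spends most of its effort on forward and back projections. Lange and Fessler [16], following De Pierro [5], used the nonnegativity of the system matrix to construct a comparison function with a diagonal Hessian. They proved global convergence of the resulting convex algorithm and stressed its suitability for parallel machines. They also proposed enriching the diagonal Hessian by quasi-Newton techniques, with the boundary constraints as an obstacle. This raises two questions. How much can an algorithm gain by learning about the system matrix? How much can it gain by running projections simultaneously?

The best general rate known comes from combining a diagonal curvature bound [10] with Nesterov's momentum [2, 15, 20]. The error after $n$ projections is $O(R^2/n^2)$, where $R$ is the weighted distance from the initial image to the solution. This rate appears final. For smooth convex minimization by gradients, even the optimal constant is known [9, 14]. Randomization does not essentially help for general quadratics [3], nor does parallelism for general convex functions in high dimension [6].

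We show that both devices help in tomography. Our algorithms know the counts and the convex prior, but they see the system matrix only through a projector. A *pass* is one forward or back projection, and arithmetic between passes is not charged. Suppose there are at most $p$ pixels and $n\ge8$ rounds of $b$ simultaneous passes. The best worst-case error, in units of $R^2$, obeys the following bounds, with $c$ and $C$ absolute constants.

| | Upper bound | Lower bound |
|---|---|---|
| Deterministic | $C/n^2$ | $c/n^2$ if $p\ge24bn^2$ |
| Randomized | $C\ln^3p/(bn^3)$ if $n\ge C\ln^3p$ | $c/[bn^3\ln(bn)]$ if $p\ge44bn$ |

With one projector, expected error $\epsilon R^2$ therefore costs $O(\epsilon^{-1/3}\ln p)$ passes instead of order $\epsilon^{-1/2}$. With $\lceil1/\epsilon\rceil$ projectors it costs $O(\ln^3p)$ rounds. The gain comes from an approximation theorem that requires nothing of the matrix except nonnegativity.

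The closest earlier work also learns a matrix while optimizing. Liu et al. [17] improve on the momentum rate when the Hessian has bounded trace. Karmarkar, O'Carroll, and Sidford [13] save matrix-vector products in games by exploiting Frobenius norm bounds. In our problem these quantities can grow polynomially with the number of pixels. The quasi-Newton bound of Jiang and Mokhtari [12] improves on $n^{-2}$ only after $n$ exceeds the dimension. Nonnegativity has been used to obtain scale-free guarantees for least squares [8] and for packing and covering programs [7]. Those guarantees concern multiplicative error and are not directly comparable to ours.

Section II states the model and two algorithms. Section III proves the approximation theorem, and Section IV derives the convergence rates. Section V proves the lower bounds. Section VI discusses the scope of the results.

## II. ALGORITHMS FOR TRANSMISSION TOMOGRAPHY

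Let $A=(l_{ij})$ be a nonnegative matrix with $m$ rows $l_i$ and at most $p$ columns, where $p\ge3$. We assume that no row or column vanishes. Ray $i$ has source intensity $d_i>0$ and observed count $Y_i$. Up to a constant, the log posterior of an attenuation vector $\mu\ge0$ is

$$\Delta(\mu)=-\sum_if_i(\langle l_i,\mu\rangle)-U(\mu),\qquad f_i(t)=d_ie^{-t}+Y_it.$$

The energy $U$ is any finite convex function. Examples are the Gibbs energies of [16], total variation, and $U=0$. We assume that $\Delta$ attains its maximum.

Fix an initial image $\mu^0$ with positive components, and put

$$D_j=\frac1{\mu_j^0}\sum_id_il_{ij}\langle l_i,\mu^0\rangle,\qquad R^2=\sum_jD_j(\hat\mu_j-\mu_j^0)^2,$$

where $\hat\mu$ is the maximum point making $R$ smallest. The $D_j$ are the curvatures of the convex algorithm, with each $f_i''$ replaced by its upper bound $d_i$. If $\hat\mu\le2\mu^0$, then $R^2\le\sum_id_i\langle l_i,\mu^0\rangle^2$, a bound unaffected by refining the pixels.

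An algorithm is given $d$, $Y$, $U$, and $\mu^0$. In each of $n$ rounds it submits at most $b$ real vectors and receives their products with $A$ or $A^T$. It then returns some $\mu\ge0$. Define

$$\mathcal E_{\rm ran}(n,b,p)=\inf_{\text{algorithms}}\ \sup_{\text{problems with }R>0}\frac{\mathbb E[\Delta(\hat\mu)-\Delta(\mu)]}{R^2}.$$

The expectation refers only to the algorithm's random choices. Restricting the infimum to deterministic algorithms defines $\mathcal E_{\rm det}(n,b,p)$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_q$ is the $\ell_q$ norm of the singular values.

### A. Rescaling

Two passes determine all the $D_j$. Set

$$x_j=\sqrt{D_j}\,\mu_j,\qquad B_{ij}=\sqrt{d_i}\,l_{ij}/\sqrt{D_j}.$$

As in [16], Cauchy's inequality gives

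$$\sum_id_i\langle l_i,v\rangle^2\le\sum_id_i\langle l_i,\mu^0\rangle\sum_jl_{ij}\frac{v_j^2}{\mu_j^0}=\sum_jD_jv_j^2.$$

Hence $\|B\|\le1$. Extend each $f_i$ to $t<0$ by its second order Taylor polynomial at 0, and let $f(t)=\sum_if_i(t_i/\sqrt{d_i})$. Let $g(x)$ equal $U(\mu)$ for $x\ge0$ and $+\infty$ elsewhere. The task is now to minimize

$$F(x)=f(Bx)+g(x).\tag{1}$$

Here $B\ge0$, $\|B\|\le1$, $f$ is convex with a 1-Lipschitz gradient, and $g$ is closed, proper, and convex. The initial point $x_0$ is feasible and lies at Euclidean distance $R$ from the nearest minimum point $\hat x$. Our upper bounds use only these properties.

### B. Probing Algorithm

The first algorithm constructs an explicit model $M$ of $B$, given a tolerance $\eta$ and a failure probability $\delta$ in $(0,1/2]$. If $\eta^{-2}\ge p$, it reads $B$ column by column in a single batch. Otherwise put

$$h=\lceil\ln p\rceil,\qquad q=4h+2,\qquad\theta=\Big(1-\frac1{2q}\Big)^{1/2},$$

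and let $J$ be the least integer with $2\theta^J\le\eta$. Start from $M_0=0$. At stage $k=0,\dots,J-1$, write

$$E_k=B-M_k,\qquad\zeta_k=\theta^k/20,\qquad s_k=\lceil50\zeta_k^{-2}\ln(2pJ/\delta)\rceil.$$

A product with $E_k$ or $E_k^T$ costs one pass. Draw independent standard Gaussian vectors $\nu_1,\dots,\nu_{s_k}$, and form the test images

$$u_r=(E_k^TE_k)^h\nu_r\quad(1\le r\le s_k),\qquad u_0=\frac1{s_k}\sum_{r=1}^{s_k}|u_r|,$$

with absolute values taken componentwise. After projecting these images, compute

$$X_k=\arg\min\big\{\|X-M_k\|_q:\ X\ge0,\ Xu_r=Bu_r\text{ for }0\le r\le s_k\big\},\tag{2}$$

$$M_{k+1}=M_k+\frac1q(X_k-M_k).$$

Problem (2) is convex, and $B$ is feasible for it. The output is $M=M_J$.

The powers of $E_k^TE_k$ concentrate the test images on the directions where the model is worst. The extra image $u_0$ turns nonnegativity into a weighted $\ell_1$ bound on every row.

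### C. Corrected Momentum Algorithm

The second algorithm takes a model $M$ and a number $\eta\in(0,1]$ intended to bound the norm of $E=B-M$. It begins with

$$x_1=z_1=\arg\min_x\Big\{\langle B^T\nabla f(Bx_0),x\rangle+g(x)+\tfrac12\|x-x_0\|^2\Big\},\qquad S_1=1.$$

At iteration $k\ge1$, put $a_k=\sqrt{S_k}/\eta$, $S_{k+1}=S_k+a_k$, and $y_k=\nabla f(Bx_k)$. The model predicts the next vector of line integrals to be

$$t_k(w)=\frac{S_kBx_k+a_k[Bz_k+M(w-z_k)]}{S_{k+1}}.$$

The update is

$$w_k=\arg\min_w\Big\{S_{k+1}f(t_k(w))+a_k\langle E^Ty_k,w\rangle+a_kg(w)+\tfrac12\|w-z_k\|^2\Big\},\tag{3}$$

$$\tilde y_k=\nabla f(t_k(w_k)),\qquad x_{k+1}=\frac{S_kx_k+a_kw_k}{S_{k+1}},\qquad z_{k+1}=w_k-a_kE^T(\tilde y_k-y_k).$$

An iteration requires the four passes $Bx_k$, $Bz_k$, $B^Ty_k$, and $B^T\tilde y_k$. Including the rescaling, $x_k$ therefore costs at most $4k$ passes. The prior and the boundary constraints enter through the strongly convex problem (3), so every $x_k$ is feasible.

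The correction in $z_{k+1}$ follows Tseng's splitting method [22], and the weights follow the accelerated extragradient scheme of Monteiro and Svaiter [18].

## III. CONVERGENCE OF THE PROBING ALGORITHM

We first show that every nonnegative matrix consistent with the test images is accurate on their distribution. The argument is a weighted form of the low-$M^*$ estimate of convex geometry. The use of nonnegativity as an implicit $\ell_1$ constraint is familiar from sparse recovery [4].

**Lemma 1** *Let $B\ge0$ have at most $p$ columns, and let $W$ be a fixed square matrix for which $BW$ is defined. Suppose $0<\zeta\le1/4$, $0<\delta<1$, and $s\ge50\zeta^{-2}\ln(2p/\delta)$. For independent standard Gaussian vectors $\nu_1,\dots,\nu_s$, put $u_r=W\nu_r$ and $u_0=s^{-1}\sum_{r\ge1}|u_r|$. With probability at least $1-\delta$, every $X\ge0$ satisfying $Xu_r=Bu_r$ for $0\le r\le s$ obeys*

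$$\|(B-X)W\|_F\le5\zeta\|B\|\,\|W\|_F.$$

PROOF: We may assume $W\ne0$. Let $\sigma_j$ be the length of row $W_j$. Let $\mathcal K$ be the convex hull of the vectors $\pm W_j/\sigma_j$ with $\sigma_j>0$. With $\alpha=\sqrt{2/\pi}$, define

$$Z=\sup_{v\in\mathcal K}\Big|\frac1s\sum_{r=1}^s|\langle\nu_r,v\rangle|-\alpha\|v\|\Big|.$$

Symmetrization and contraction give [21, Lemma 2.1]

$$\mathbb EZ\le\frac4{\sqrt s}\,\mathbb E\sup_{v\in\mathcal K}|\langle\nu_1,v\rangle|\le4\sqrt{\frac{2\ln(2p)}s}.$$

The second inequality holds because $\mathcal K$ is generated by at most $2p$ unit vectors. The variable $Z$ is an $s^{-1/2}$-Lipschitz function of $(\nu_1,\dots,\nu_s)$. By Gaussian concentration, with probability at least $1-\delta$,

$$Z\le\mathbb EZ+\sqrt{2\ln(1/\delta)/s}\le\zeta.$$

Assume this event. Taking $v=W_j/\sigma_j$ shows that

$$(\alpha-\zeta)\sigma_j\le u_{0j}\le(\alpha+\zeta)\sigma_j,$$

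and these inequalities are trivial when $\sigma_j=0$.

Now let $e$ be row $i$ of $B-X$. Nonnegativity and the equation $Xu_0=Bu_0$ yield

$$\sum_j|e_j|\sigma_j\le\frac{\sum_j(B_{ij}+X_{ij})u_{0j}}{\alpha-\zeta}=\frac{2(Bu_0)_i}{\alpha-\zeta}\le\frac{2(\alpha+\zeta)}{\alpha-\zeta}(B\sigma)_i.$$

Call the last quantity $\lambda_i$. Then $W^Te\in\lambda_i\mathcal K$. Moreover, $\langle\nu_r,W^Te\rangle=\langle u_r,e\rangle=0$ for every $r\ge1$. The bound $Z\le\zeta$ therefore forces

$$\|W^Te\|\le\lambda_i\zeta/\alpha\le5\zeta(B\sigma)_i.$$

Square and sum on $i$. The conclusion follows from $\|B\sigma\|\le\|B\|\,\|\sigma\|=\|B\|\,\|W\|_F$. ■

Lemma 1 controls an average error. To reach the spectral norm we use the inequality of Ball, Carlen, and Lieb [1],

$$\tfrac12\big(\|E+H\|_q^2+\|E-H\|_q^2\big)\le\|E\|_q^2+(q-1)\|H\|_q^2\qquad(q\ge2).$$

It implies that $\|E+tH\|_q^2-(q-1)t^2\|H\|_q^2$ is concave in $t$. Comparison with the tangent at $t=0$ gives, for $E\ne0$,

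$$\|E+H\|_q^2\le\|E\|_q^2+2\langle\Gamma,H\rangle+(q-1)\|H\|_q^2,\tag{4}$$

where $\Gamma=\|E\|_q^{2-q}E(E^TE)^{(q-2)/2}$ and $\langle\Gamma,H\rangle=\operatorname{tr}(\Gamma^TH)$.

**Theorem 1** *Let $B$ be any nonnegative matrix with at most $p$ columns, and let $\eta,\delta\in(0,1/2]$. With probability at least $1-\delta$, the probing algorithm returns $M$ with*

$$\|B-M\|\le\eta\|B\|.$$

*It uses at most $C\eta^{-2}(\ln p)^2\ln(p/\delta)$ passes, arranged in at most $C\ln^3p$ successive batches.*

PROOF: The case $\eta^{-2}\ge p$ is immediate. Otherwise, apply Lemma 1 at each stage, conditionally on the earlier stages, with $W=(E_k^TE_k)^h$ and failure probability $\delta/J$. With probability at least $1-\delta$, its conclusion holds at all stages. On this event we prove by induction that

$$\|E_k\|_q\le\rho_k:=2\theta^k\|B\|.$$

The case $k=0$ follows from $p^{1/q}\le2$.

Put $\phi=\|E_k\|_q$ and $H=X_k-M_k$. Since $B$ is feasible in (2), $\|H\|_q\le\phi$. If $\phi=0$, then $E_{k+1}=0$, so assume $\phi>0$. The relation $q=4h+2$ and Hölder's inequality give

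$$\Gamma=\phi^{2-q}E_kW^2,\qquad\|E_kW\|_F=\phi^{q/2},\qquad\|W\|_F\le p^{1/q}\phi^{q/2-1}.$$

Thus $\langle\Gamma,E_k\rangle=\phi^2$, while Lemma 1 implies

$$\langle\Gamma,B-X_k\rangle\le\phi^{2-q}\|E_kW\|_F\|(B-X_k)W\|_F\le10\zeta_k\|B\|\phi=\frac{\rho_k\phi}4.$$

Because $H=E_k-(B-X_k)$, it follows that $\langle\Gamma,H\rangle\ge\phi^2-\rho_k\phi/4$. Applying (4) to $E_{k+1}=E_k-H/q$ produces

$$\|E_{k+1}\|_q^2\le\phi^2-\frac2q\Big(\phi^2-\frac{\rho_k\phi}4\Big)+\frac{\phi^2}q=\Big(1-\frac1q\Big)\phi^2+\frac{\rho_k\phi}{2q}\le\theta^2\rho_k^2.$$

This completes the induction, and $\|E_J\|\le\rho_J\le\eta\|B\|$.

Stage $k$ consists of $2h+1$ batches of at most $s_k+1$ passes each. Since $\eta^{-2}<p$, we have $J\le C\ln^2p$. This bounds the number of batches and gives $\ln(2pJ/\delta)\le C\ln(p/\delta)$. Finally, minimality of $J$ implies

$$\sum_{k<J}\theta^{-2k}\le\frac{\theta^{-2(J-1)}}{1-\theta^2}\le\frac{8q}{\eta^2},$$

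which gives the stated number of passes. ■

## IV. GLOBAL CONVERGENCE OF THE ALGORITHMS

We next show that the momentum iterates are governed by the error of the model rather than by the norm of $B$.

**Lemma 2** *Put $\Phi_k=S_k[F(x_k)-F(\hat x)]+\frac12\|z_k-\hat x\|^2$ and $k_0=1+\lceil\log_2\ln(e/\eta)\rceil$. Then*

*a) For every model $M$, $\Phi_1\le R^2/2$ and $F(x_1)\le F(x_0)$.*

*b) If $\|B-M\|\le\eta$, then $\Phi_{k+1}\le\Phi_k$.*

*c) If $\|B-M\|\le\eta$ and $k\ge2k_0$, then $F(x_k)-F(\hat x)\le18\eta^2R^2/k^2$.*

PROOF: After addition of a constant, the function minimized by $x_1$ lies between $F(x)$ and $F(x)+\frac12\|x-x_0\|^2$. It is 1-strongly convex, so

$$F(x_1)+\tfrac12\|x-x_1\|^2\le F(x)+\tfrac12\|x-x_0\|^2.$$

The choices $x=\hat x$ and $x=x_0$ prove a).

For b), suppress the index $k$ and mark index $k+1$ by a plus sign. Optimality in (3) supplies a subgradient $v\in\partial g(w)$ with

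$$a(M^T\tilde y+E^Ty+v)+w-z=0.$$

Consequently,

$$z-z_+=a(B^T\tilde y+v).\tag{5}$$

Let $\tau$ be the affine tangent function of $f$ at $t(w)$. The standard inequalities for a convex function with a 1-Lipschitz gradient are

$$f(Bx_+)\le\tau(Bx_+)+\tfrac12\|Bx_+-t(w)\|^2,\qquad\tau(Bx)\le f(Bx)-\tfrac12\|\tilde y-y\|^2.$$

Observe that $Bx_+-t(w)=(a/S_+)E(w-z)$ and $a^2\eta^2=S\le S_+$. Since $\tau$ is affine and $g$ is convex, we obtain

$$S_+F(x_+)\le SF(x)+a[\tau(Bw)+g(w)]+\tfrac12\|w-z\|^2-\tfrac S2\|\tilde y-y\|^2.\tag{6}$$

Convexity and (5) also give

$$\begin{aligned}a[\tau(Bw)+g(w)-F(\hat x)]&\le\langle z-z_+,w-\hat x\rangle\\&=\tfrac12\big(\|z-\hat x\|^2-\|z_+-\hat x\|^2+\|z_+-w\|^2-\|z-w\|^2\big).\end{aligned}$$

Insert this in (6) and use $\|z_+-w\|^2\le a^2\eta^2\|\tilde y-y\|^2=S\|\tilde y-y\|^2$. The result is b).

For c), put $\omega_k=\eta\sqrt{S_k}$. Then $\omega_1=\eta$ and $\omega_{k+1}^2=\omega_k^2+\omega_k$. In particular $\omega_{k+1}\ge\sqrt{\omega_k}$, whence $\omega_{k_0}\ge1/e>1/3$. Once $\omega_k\ge1/3$, the recurrence gives $\omega_{k+1}\ge\omega_k+1/3$. Thus $\omega_k\ge k/6$ for $k\ge2k_0$. By a) and b), the error is at most $R^2/(2S_k)=\eta^2R^2/(2\omega_k^2)$. ■

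It remains to divide the available rounds between the two algorithms.

**Theorem 2** *For all $b\ge1$, $n\ge8$, and $p\ge3$, we have $\mathcal E_{\rm det}(n,b,p)\le C/n^2$. If also $n\ge C\ln^3p$, then*

$$\mathcal E_{\rm ran}(n,b,p)\le\frac{C\ln^3p}{bn^3}.$$

*When $b=1$, the last bound holds for all $n\ge8$.*

PROOF: The deterministic bound is Lemma 2 with $M=0$, $\eta=1$, and $k=\lfloor n/4\rfloor$. It also implies the randomized bound when $b=1$ and $n<C\ln^3p$.

Now suppose $n\ge C\ln^3p$. If $bn\ge p$, read all of $A$ and maximize $\Delta$ exactly. Otherwise run the probing algorithm with

$$\delta=p^{-3},\qquad\eta^2=\frac{C_1\ln^3p}{bn}.$$

A batch of $s$ passes occupies $\lceil s/b\rceil$ rounds. Choose first the absolute constant $C_1\ge1$ and then $C$ sufficiently large. Then $\eta\le1/2$, and by Theorem 1 probing takes at most $n/2$ rounds.

The other rounds suffice to compute $x_k$ for some $k\ge n/16$ and to evaluate $F(x_1)$ and $F(x_k)$. Return the better of these two points. Since $\eta\ge p^{-1/2}$, we have $k\ge2k_0$ when $C$ is large. Part c) of Lemma 2 applies if probing succeeds, and part a) applies regardless. The expected error is at most

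$$\frac{18\eta^2R^2}{k^2}+\frac{R^2}{2p^3}.$$

Because $p^3\ge bn^3$, both terms have the required size. ■

Smoothing makes linear convergence possible. For the Gibbs priors of [16], the Hessian of $\Delta$ is negative definite and its upper level sets are compact. The next hypothesis then holds with some finite $\kappa$.

**Corollary 1** *In problem (1), let $r(x)$ be the distance from $x$ to the set of minimum points. Suppose that, for a known $\kappa\ge1$,*

$$F(x)-F(\hat x)\ge\frac{r(x)^2}{2\kappa}\quad\text{whenever }F(x)\le F(x_0).$$

*For $\epsilon,\delta\in(0,1/2]$, error $\epsilon R^2$ is attainable with probability at least $1-\delta$ in $C\kappa^{1/3}\ln(p/\delta)\ln(1/\epsilon)$ passes.*

PROOF: Put $\Lambda=\ln(p/\delta)$. If $\Lambda\kappa^{-1/6}\le1/2$, probe once with $\eta=\Lambda\kappa^{-1/6}$, at a cost of at most $C\Lambda\kappa^{1/3}$ passes. Otherwise take $M=0$ and $\eta=1$. In either case

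$$k=\max\{2k_0,\lceil9\eta\sqrt\kappa\rceil\}\le C\Lambda\kappa^{1/3}.$$

When the model is accurate, the better of $x_1$ and $x_k$ has error at most $2R^2/(9\kappa)$ and stays in the level set. Its squared distance from the minimum points is therefore at most $4R^2/9$. Restart from it with the same model, and repeat $C\ln(1/\epsilon)$ times. ■

The corollary includes least squares with a nonnegative matrix, for which the classical conjugate gradient bound is of order $\kappa^{1/2}\ln(1/\epsilon)$.

## V. PERFORMANCE IN THE WORST CASE

Both lower bounds hide a signed linear system inside a transmission problem. They hold already for $U=0$.

**Lemma 3** *Let $P\ge0$ be a known matrix with row sums 1 and column sums in $(0,1]$, and let $\beta\ne0$ be a known vector. Suppose that $|K|\le P$ entrywise and that $K\xi^*=\beta$ for some $\|\xi^*\|\le1$. There is a transmission problem, with twice as many pixels as $K$ has columns, such that*

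*a) The inputs $d$, $Y$, $U$, and $\mu^0$ do not depend on $K$.*

*b) Each pass can be simulated by one product with $K$ or $K^T$.*

*c) For every image $\mu=(\mu',\mu'')\ge0$, the vector $\xi=(\mu'-\mu'')/2$ satisfies*

$$\frac{\Delta(\hat\mu)-\Delta(\mu)}{R^2}\ge\frac1{45}\min\{\|K\xi-\beta\|^2,1\}.$$

PROOF: Fix a positive integer $Y$ and take

$$A=\frac12\begin{pmatrix}P+K&P-K\\P-K&P+K\end{pmatrix},\qquad t^*=\begin{pmatrix}\mathbf1+\beta\\\mathbf1-\beta\end{pmatrix},$$

with $Y_i=Y$, $d_i=Ye^{t_i^*}$, $U=0$, and $\mu^0=\mathbf1$. Parts a) and b) follow from this form.

The nonnegative image $(\mathbf1+\xi^*,\mathbf1-\xi^*)$ has line integrals $t^*$ and so minimizes every $f_i$. Since $|\beta_i|\le1$, we have $D_j\le e^2Y$. Hence $0<R^2\le2e^2Y\le15Y$.

The residual $s=A\mu-t^*$ has the form $(v+K\xi-\beta,\ v-K\xi+\beta)$, so $\|s\|\ge\|K\xi-\beta\|$. Finally,

$$\Delta(\hat\mu)-\Delta(\mu)=Y\sum_i(e^{-s_i}-1+s_i)\ge\frac Y3\sum_i\min\{s_i^2,1\}\ge\frac Y3\min\{\|s\|^2,1\}.$$

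This proves c). ■

For randomized algorithms we take $K$ Gaussian. Conditioning on the queried part of a Gaussian matrix is the method of Braverman et al. [3]. The potential below allows us to count rounds as well as queries.

We need two standard moment formulas. If $G$ is a standard Gaussian $N\times N'$ matrix with $N'\ge N+2$, and $G^\dagger$ is its pseudoinverse, then

$$\mathbb E(GG^T)^{-1}=\frac I{N'-N-1},\qquad\mathbb E\|G^\dagger\|\le\frac{e\sqrt{N'}}{N'-N}.\tag{7}$$

The first is the inverse Wishart mean. The second, for $N\ge2$, is in [11, Proposition 10.2].

**Lemma 4** *Let $G$ be standard Gaussian with $N=20bn$ rows and $N'=N+b+1$ columns, and let $e_1$ be the first coordinate vector. Suppose a deterministic algorithm returns $x$ after $n$ rounds of at most $b$ products with $G$ or $G^T$. With probability at least $0.7$,*

$$\|G^\dagger e_1\|^2\le10/b\qquad\text{and}\qquad\|Gx-e_1\|^2\ge c/n.$$

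PROOF: Extend the algorithm to $2n$ rounds. It requests $Gx$ in round $n+1$ and nothing afterward. We reveal somewhat more than it requests. After round $t$, the action of $G$ will be known on a subspace $\mathcal V_t$, and that of $G^T$ on a subspace $\mathcal H_t\supseteq G\mathcal V_t$. Initially $\mathcal V_0=\{0\}$ and $\mathcal H_0=\operatorname{span}(e_1)$.

Write $\Pi$ for orthogonal projection. The affine space

$$\mathcal A_t=\{v:\Pi_{\mathcal H_t}(Gv-e_1)=0\}$$

is known after round $t$ and contains every solution of $Gv=e_1$. Let $a_t$ be the shortest vector in $\Pi_{\mathcal V_t^\perp}\mathcal A_t$. Then

$$\langle a_t,v\rangle=\|a_t\|^2\qquad\text{for all }v\in\mathcal A_t.\tag{8}$$

To form $\mathcal V_{t+1}$, adjoin to $\mathcal V_t$ both $a_t$ and the vectors submitted to $G$ in round $t+1$. To form $\mathcal H_{t+1}$, adjoin to $\mathcal H_t$ both $G\mathcal V_{t+1}$ and the vectors submitted to $G^T$. Each dimension increases by at most $b+1$.

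We claim that $a_t$ shrinks slowly. Condition on all information after round $t<2n$, assume $a_t\ne0$, and put $u=\dim\mathcal H_t$. The map $Z=\Pi_{\mathcal H_t^\perp}G$ vanishes on $\mathcal V_t$. Every revealed quantity is a linear function of $G$ chosen on the basis of earlier ones. By induction on these revelations, $Z$ is conditionally standard Gaussian as a map from $\mathcal V_t^\perp$ to $\mathcal H_t^\perp$.

The space $\mathcal V'=\mathcal V_{t+1}\cap\mathcal V_t^\perp$ is already determined and contains $a_t$. Let $Z'$ be the restriction of $Z$ to $\mathcal V'$, and set $y=Z'(Z'^TZ')^{-1}a_t$. By construction and by (7),

$$\Pi_{\mathcal V'}Z^Ty=a_t,\qquad\mathbb E\|y\|^2\le\frac{\|a_t\|^2}{N-u-b-2}.$$

Furthermore, $y\in\mathcal H_{t+1}\cap\mathcal H_t^\perp$, so $y\perp e_1$. For $v\in\mathcal A_{t+1}\subseteq\mathcal A_t$, equation (8) now gives

$$0=\langle y,Gv-e_1\rangle=\|a_t\|^2+\langle Z^Ty,\Pi_{\mathcal V_{t+1}^\perp}v\rangle.\tag{9}$$

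The set $\mathcal T=\Pi_{\mathcal V_{t+1}^\perp}\mathcal A_t$ is also already determined. It contains 0 because $a_t\in\mathcal V_{t+1}$. It is thus a linear space, of dimension at most $N'-u$ almost surely. Choosing in (9) a vector $v$ that projects to $a_{t+1}$ yields

$$\|a_t\|^2\le\|\Pi_{\mathcal T}Z^Ty\|\,\|a_{t+1}\|.$$

In particular $a_{t+1}\ne0$. Since $\mathcal T\perp\mathcal V'$, the restriction of $Z$ to $\mathcal T$ is independent of $y$. Hence $\mathbb E\|\Pi_{\mathcal T}Z^Ty\|^2=\dim\mathcal T\cdot\mathbb E\|y\|^2$, and conditionally

$$\mathbb E\|a_{t+1}\|^{-2}\le\frac{N+b+1-u}{N-u-b-2}\,\|a_t\|^{-2}\le\Big(1+\frac1{2n}\Big)\|a_t\|^{-2}.$$

The last step uses $u+b+2\le2n(b+1)+2\le6bn$ and $2b+3\le5b$. Initially $\mathbb E\|a_0\|^{-2}=\mathbb E\|G^Te_1\|^2=N'\le22bn$. Therefore

$$\mathbb E\|a_t\|^{-2}\le60bn\qquad(t\le2n).\tag{10}$$

The vectors $a_{n+1},\dots,a_{2n}$ are orthogonal to one another and to $x\in\mathcal V_{n+1}$. By (8), Bessel's inequality, and Cauchy's inequality, every solution $v$ of $Gv=e_1$ satisfies

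$$\|v-x\|^2\ge\sum_{t=n+1}^{2n}\|a_t\|^2\ge\frac{n^2}{\sum_{t=n+1}^{2n}\|a_t\|^{-2}}.$$

One such solution is $v=x-G^\dagger(Gx-e_1)$. By (7), (10), and Markov's inequality, each of the bounds

$$\|G^\dagger(Gx-e_1)\|^2\ge\frac1{600b},\qquad\|G^\dagger\|\le130\sqrt{\frac nb},\qquad\|G^\dagger e_1\|^2\le\frac{10}b$$

fails with probability at most $0.1$. Together they prove the lemma. ■

**Theorem 3** *Let $b\ge1$ and $n\ge8$.*

*a) If $p\ge44bn$, then $\mathcal E_{\rm ran}(n,b,p)\ge c/[bn^3\ln(bn)]$.*

*b) If $p\ge24bn^2$, then $\mathcal E_{\rm det}(n,b,p)\ge c/n^2$.*

PROOF: For a), take $G$ from Lemma 4 and put $\lambda=3N'\sqrt{\ln N'}$. Let every entry of $P$ be $1/N'$, and set

$$K=G/\lambda,\qquad\beta=\sqrt{b/10}\;e_1/\lambda.$$

A union bound shows that $|K|\le P$ with probability at least $1-2(N')^{-5/2}>0.9$. The number of pixels in Lemma 3 is $2N'\le44bn$.

Fix the random choices of a reconstruction algorithm and simulate it as in Lemma 3. If it is undefined on the answers it receives, let it return $\mu^0$. Apply Lemma 4 to $x=\sqrt{10/b}\,\xi$. With probability at least $0.6$ over $G$, the hypotheses of Lemma 3 hold with $\xi^*=\sqrt{b/10}\,G^\dagger e_1$, and

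$$\|K\xi-\beta\|^2=\frac b{10\lambda^2}\|Gx-e_1\|^2\ge\frac c{bn^3\ln(bn)}.$$

Average over the algorithm's random choices and interchange expectations. Some admissible $G$ then gives the claimed expected error.

For b), we adapt Nemirovsky's resisting oracle [19] so that the hidden vectors have small entries. Divide the coordinates into $k=n+2$ blocks of size $\ell=2(bn+1)$. Let $P$ equal $1/(2\ell)$ on the diagonal and cyclic subdiagonal blocks and 0 elsewhere. We will choose unit vectors $v_r$, supported on block $r$, with entries at most $\sqrt{2/\ell}$ in magnitude. With $v_0=0$, define

$$K=\frac14\sum_{r=1}^kv_r(v_r-v_{r-1})^T,\qquad\beta=\frac{v_1}{4\sqrt k},\qquad\xi^*=\frac1{\sqrt k}\sum_{r=1}^kv_r.$$

These satisfy the hypotheses of Lemma 3, and there are $2k\ell\le24bn^2$ pixels.

Such a vector $v_r$ can be made orthogonal to any $bn+1$ given vectors. Indeed, intersect the cube $[-1,1]^\ell$ with the corresponding homogeneous constraints. An extreme point has at least $\ell/2$ coordinates equal to $\pm1$, and we normalize it.

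Fix $v_1$ in advance. When the simulated algorithm submits round $t$, choose $v_{t+1}$ orthogonal to everything submitted so far. All later $v_r$ will share this orthogonality, so the answers in round $t$ depend only on $v_1,\dots,v_{t+1}$. Finally choose $v_k$ orthogonal to all queries and to the output $\xi$.

Put $\gamma_0=k^{-1/2}$ and $\gamma_r=\langle v_r,\xi\rangle$ for $r\ge1$. Since $\gamma_k=0$,

$$\|K\xi-\beta\|^2=\frac1{16}\sum_{r=1}^k(\gamma_r-\gamma_{r-1})^2\ge\frac{(\gamma_k-\gamma_0)^2}{16k}=\frac1{16k^2}.$$

Lemma 3 completes the proof. ■

## VI. DISCUSSION

Theorems 2 and 3 answer the two opening questions within the black-box model. For large images, no deterministic quasi-Newton scheme improves the worst-case order of momentum, even with many projectors. Random probing gains a factor of $bn$ in the error, and up to logarithms nothing gains more. The exponent 2 of $1/\eta$ in Theorem 1 is also optimal. A smaller exponent, with polylogarithmic dependence on $p/\delta$, would combine with Lemma 2 to contradict Theorem 3.

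Nonnegativity is essential. If signed matrices were allowed in (1), we could take $F(x)=\|Gx-e_1\|^2/(18N')$ and $B=G/(3\sqrt{N'})$, whose norm is at most 1 with high probability. Lemma 4 would then force error $cR^2/n^2$ for every $b$, with or without randomization. By contrast, the exponential form of the likelihood is inessential. The upper bounds apply to any convex $f_i$ with bounded second derivatives, including penalized weighted least squares.

These results count projections, and we do not claim a shorter running time. Problems (2) and (3) are convex, but we have assumed exact solutions, and (2) has as many variables as the system matrix has entries. The constants are large, and we report no simulations. The lower bounds range over all nonnegative matrices and do not limit methods that exploit a particular scanner geometry.

Lemma 2 accepts a model from any source. A sparse or coarse projector with a known spectral error could therefore replace the probing algorithm in practice. It remains open whether Theorem 1 can be realized with nearly linear arithmetic per pass, and whether the logarithmic gap between Theorems 2 and 3 can be closed.
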